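# Deadline-Constrained Offloading over a Contended Backhaul: The Optimal Loss Is (1+o(1)) α ln(1/α)

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper studies deadline-constrained offloading in edge computing when backhaul links are contended as well as access points and servers. Each admitted task receives a route and a divisible share of every resource on it. The benchmark is the best schedule in which no share exceeds a fraction $\alpha$ of a resource. We propose Elastic Share Rounding ($\mathtt{ESR}$), a polynomial-time algorithm whose loss is at most $(1+8\epsilon)\alpha\ln(1/\alpha)+O(\alpha/\epsilon^3)$ for any fixed $\epsilon\in(0,1/20]$, regardless of topology and route length. The loss can be paid in saved energy, in extra capacity, or in any mixture of the two. All deadlines are met, but the shares that $\mathtt{ESR}$ assigns on links and servers may reach $O(\alpha/\epsilon)$. We also prove that the leading term is optimal. For small fixed $\alpha$ and explicitly listed candidate routes, a loss of $(1-\epsilon)\alpha\ln(1/\alpha)$ is NP-hard to achieve, even with unrestricted shares.

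## I. Introduction

In Multi-access Edge Computing (MEC), a device uploads a task to an Access Point (AP), a backhaul network forwards it, and a server processes it. A scheduler must choose this route and decide how much of each resource the task receives. The two decisions are coupled by the deadline, because a generous share at one stage permits a small share at another.

Gao and Easwaran [1] gave a $\frac{1-\alpha}{2+\epsilon}$-approximation for maximizing the energy saved in such a system, where $\alpha$ bounds the share of a resource given to one task. Their method matches tasks to pairs of an AP and a server, so it needs a backhaul without contention. They regarded a ratio above $1/2$ as unlikely. They also left open how much capacity is needed to admit every task.

Removing the assumption on the backhaul appears costly. A task may now compete for arbitrarily many resources, and unsplittable routing of fixed demands admits no constant-factor guarantee in directed networks [10]. However, the demands in MEC are not fixed. A deadline constrains a *sum* of delays, so a task that is squeezed on one link can recover on the others. We determine how much this freedom is worth.

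Our algorithm has three steps. 1) It solves a Linear Program (LP) over routes and shares. 2) It sets aside a logarithmic reserve on each resource and lets all shares respond to congestion. 3) It rounds the LP solution along directions in which the released reserve outweighs the congestion caused by rounding.

The main contributions are as follows.

- We prove a rounding theorem for routes of any length (Theorem 2). In units of the largest LP share, a fractional load $L$ becomes at most $L+(1+8\epsilon)\ln(1+L)+O(\epsilon^{-3})$. Deadlines and the objective are preserved, and shares are at most $9/\epsilon$.
- Against the best schedule with shares at most $\alpha$, we obtain the ratio $1-(1+o(1))\alpha\ln(1/\alpha)$ as $\alpha\to0$, using somewhat larger shares (Theorem 3). If such a schedule admits all tasks, we admit all tasks with capacity $1+(1+o(1))\alpha\ln(1/\alpha)$. For $\alpha=1$, a universal constant factor of capacity suffices on every network.
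- We show that both asymptotic bounds, and the trade-off between them, have the optimal leading constant unless P = NP (Theorem 1). This lower bound uses listed candidate routes.

The constants in the lower-order terms are large, and we do not claim that $\mathtt{ESR}$ is practical.

**Paper Organization.** Section II reviews earlier work. Section III defines the problem and proves the lower bound. Section IV presents and analyzes $\mathtt{ESR}$, and Section V concludes.

## II. Literature Review

The closest offloading guarantees involve two contended resources per task. Besides [1], there is a $1/6$-approximation when the AP and server are co-located [2]. There is also a $1/10$-approximation with forwarding and no bound $\alpha$ [3], which again excludes backhaul contention. Offloading under end-to-end latency constraints has also been treated heuristically [4]. Dividing a delay budget among links is well understood for a single connection [5]. For concurrent flows with load-dependent delays, the ratio in [6] depends on the numbers of commodities and paths.

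Classical rounding treats demands as fixed. Shmoys and Tardos [7] preserve the objective and add one largest demand to each load when an assignment uses one resource. With $k$ resources, iterated rounding adds $O(k)$ largest demands [8]. Randomized rounding [9] has an error that grows with the network, and some growth is unavoidable [10], [11].

Spectral discrepancy is also relevant. Suppose that shares $c_r$ meet the deadline of a route when $\sum_r w_r/c_r\le1$, and let $a=(\sqrt{w_r})_r$. By the Schur test, the least maximum load of a fixed set of routes is $\|\sum aa^{\mathsf T}\|$. The theorem of Marcus, Spielman and Srivastava [12] therefore shows that a fractional solution with shares at most $\alpha$ has a rounding of load $(1+\sqrt\alpha)^2$, ignoring energy. Recent algorithms achieve error $O(\sqrt\alpha)$ for the corresponding signing problem [13], [14]. Our error is almost quadratically smaller, and our proofs do not use these theorems.

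Potential-guided rounding is an established method [15]. In particular, Ezeunala and Jiang [13] combine concave reserves, jumps, gradient steps and negative-curvature steps, and $\mathtt{ESR}$ has the same overall pattern. What is new here is the logarithmic reserve and the curvature estimate that gives its sharp coefficient. Our lower bound starts from Feige's proof system and partition gadget [16], a type of gadget also used for congestion games [17]. The logarithm comes from nesting it in a tree.

## III. System Model and Problem Formulation

### A. MEC Architecture

The resources are APs, backhaul links and servers, each with capacity normalized to $1$. There are $I$ tasks. Task $i$ has a deadline $d_i$ and consumes energy $E_i^l$ if processed locally.

A *route* $P$ specifies an AP $j$, a transmission power $p^o$, backhaul links and a server. It has a fixed latency $\delta_P\ge0$. For each resource $r\in P$ it has a *work* $w_{Pr}\ge0$, the time needed there when the task has the whole resource. Resources with zero work are ignored. All data are rational.

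The routes of a task may be given in either of two forms.

- *Network form.* The task has lists of APs, powers and servers, and may use any path in a directed backhaul graph. Works and latencies on links are given per task and link, and latencies add.
- *Listed form.* The candidate routes and their parameters are listed explicitly.

### B. Problem Formulation

A *schedule* admits some tasks. It gives each admitted task $i$ one route $P$ and real shares $c_{ir}>0$ with

$$\delta_P+\sum_{r\in P}\frac{w_{Pr}}{c_{ir}}\le d_i. \tag{1}$$

This task saves energy $E_i^l-p^o w_{Pj}/c_{ij}$. The *load* of a resource is the sum of its shares. A schedule is *feasible* if every load is at most $1$, and *$\alpha$-bounded* if every share is at most $\alpha$, where $\alpha\in(0,1]$.

Let $OPT_\alpha$ be the largest total saving of a feasible $\alpha$-bounded schedule. The Multi-hop Task offloading and Resource allocation Problem ($\mathsf{MTRP}$) asks for a schedule with saving at least $(1-b)OPT_\alpha$ and maximum load at most $1+a$, where $a,b\ge0$. We call $a+b$ the *loss*.

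Unlike in [1], the bound $\alpha$ constrains the benchmark, while the algorithm may exceed it. Some such freedom is necessary. If deadlines force a share of exactly $\alpha$ on every resource, then feasible $\alpha$-bounded schedules are the solutions of a general $0/1$ packing program of width $\lfloor1/\alpha\rfloor$. These programs have no constant-factor approximation unless NP = ZPP [11].

### C. Hardness of Approximation

We use Feige's $K$-prover system in the following form.

**Proposition 1** ([16, Lemma 2.3.1]). *Fix $K\ge2$ and $\theta>0$. Consider a $K$-partite $K$-uniform hypergraph with a label set at each vertex. For every hyperedge $A$ and vertex $v\in A$, a map $\pi_{A,v}$ projects the labels of $v$ to a set $\Sigma$ whose size depends only on $K,\theta$. It is NP-hard to distinguish the following cases.*

- *YES: for some labeling, the $K$ projected labels agree on every hyperedge.*
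- *NO: for every labeling, they are pairwise distinct on at least a $1-\theta$ fraction of the hyperedges.*

**Theorem 1.** *For every $\epsilon>0$ and every sufficiently small fixed $\alpha$, it is NP-hard to distinguish the following cases for $\mathsf{MTRP}$ in listed form.*

- *YES: a feasible $\alpha$-bounded schedule admits all tasks and saves energy $1$.*
- *NO: every schedule with maximum load at most $1+a$ and saving at least $1-b$, where $a,b\ge0$, has $a+b>(1-\epsilon)\alpha\ln(1/\alpha)$. Its shares need not be bounded.*

*Proof.* Fix a large integer $K\ge14$, put $\theta=1/K$, and take an instance of Proposition 1 without isolated vertices. Let $\Omega$ consist of the pairs $(A,\chi)$, where $A$ is a hyperedge and $\chi:\Sigma\to\{1,\dots,K\}$. For a vertex $v$ in part $t$ and a label $\lambda$, put

$$S(v,\lambda)=\{(A,\chi):v\in A,\ \chi(\pi_{A,v}(\lambda))=t\}.$$

Its size does not depend on $\lambda$, and the sum of these sizes over $v$ is $|\Omega|$.

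*Construction.* Let $h=\lceil1/\alpha\rceil$. The links are the elements of $\Omega^h$. For each level $j\le h$, prefix $y\in\Omega^{j-1}$ and vertex $v$, create a task with one route per label $\lambda$. This route contains the links with prefix $y$ whose $j$-th coordinate lies in $S(v,\lambda)$. It is completed by private resources of zero work, including its AP and server.

Each link has work $1/h$, and latencies are zero. If the routes of a task have $d$ links, its deadline is $d$ and its saving is $d/(h|\Omega|^h)$. The savings sum to $1$, and the instance has polynomial size for fixed $\alpha$.

*YES case.* The sets chosen by the labeling partition $\Omega$. Use this labeling at every prefix and give every share the value $1/h$. All deadlines are met, and every link carries exactly $h$ tasks.

*NO case.* Fix a schedule and expose a uniformly random link one coordinate at a time. Let $\Gamma_j$ count the admitted level-$j$ tasks that use this link. Let $f_j\in[0,1]$ be its expectation given the first $j-1$ coordinates. The saving is $h^{-1}\sum_j\mathbb Ef_j$, so

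$$\sum_j\mathbb E(1-f_j)\le hb. \tag{2}$$

At each prefix, extend the labels of the admitted tasks to a full labeling. If the hyperedge in coordinate $j$ has pairwise distinct projections, let $Z_j$ be the number of sets of this labeling that contain coordinate $j$, minus $1$. Otherwise let $Z_j=0$.

On a hyperedge with distinct projections, the $K$ membership indicators are independent and have mean $1/K$. Thus $|Z_j|\le K$, and conditionally on the prefix,

$$\mathbb EZ_j=0,\qquad \mathbb EZ_j^2\le1,\qquad \mathbb E[\Gamma_jZ_j]\ge(1-\theta)(f_j-\theta)\ge f_j-2\theta. \tag{3}$$

Define a martingale by $M_0=1$ and $M_j=M_{j-1}+V_j$, where $V_j=H_jZ_j/j$. Here $H_j$ indicates the event that $j>K^3$ and $|M_{j-1}-1|\le\theta$. Then $|M_j-1|\le2\theta$ always. Also $\mathbb E(M_h-1)^2\le K^{-3}$. Once the martingale leaves $[1-\theta,1+\theta]$ it stays constant, so Chebyshev's inequality gives $\mathbb EH_j\ge1-\theta$ for $K^3<j\le h$.

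Consider an admitted level-$j$ task with route $P$ and shares $c_r$. On $P$, the variable $M_{j-1}$ has a constant value $\bar M$. We have

$$hc_rM_h(r)^2+\frac{\bar M^2}{hc_r}\ge2\bar MM_h(r),$$

and the deadline gives $\sum_{r\in P}1/(hc_r)\le|P|$. Summing over links and tasks yields

$$
(1+a)h\,\mathbb EM_h^2\ge\sum_j\mathbb E\big[\Gamma_j(2M_{j-1}M_h-M_{j-1}^2)\big]
=\sum_j\mathbb E\big[f_jM_{j-1}^2+2M_{j-1}\Gamma_jV_j\big].
$$

Martingale increments are orthogonal, so

$$\sum_j\mathbb EM_{j-1}^2=h\,\mathbb EM_h^2-\sum_j j\,\mathbb EV_j^2\ge h\,\mathbb EM_h^2-\sum_j\frac{\mathbb EH_j}{j}.$$

Together with (3), this gives

$$ha\,\mathbb EM_h^2+\sum_j\mathbb E\big[(1-f_j)M_{j-1}^2\big]\ge\sum_j\frac{\mathbb E\big[H_j\big(2M_{j-1}(f_j-2\theta)-1\big)\big]}{j}.$$

When $H_j=1$, we have $2M_{j-1}/j\le\theta$ and

$$2M_{j-1}(f_j-2\theta)-1\ge1-6\theta-2M_{j-1}(1-f_j).$$

Using (2) and $(1+2\theta)^2+\theta\le1+6\theta$, we obtain

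$$(1+6\theta)\,h(a+b)\ge(1-7\theta)\ln\frac{h+1}{K^3+1}.$$

Choose $K$ large in terms of $\epsilon$, and then choose $\alpha$ small. ∎

## IV. ESR Approximation Algorithm

Throughout this section, $\epsilon\in(0,1/20]$. Algorithm 1 gives the outline, and the following subsections define its steps.

**Algorithm 1: Elastic Share Rounding ($\mathtt{ESR}$)**

1. Solve the LP of Lemma 1 and form a rounding instance.
2. Initialize the reserves and apply the cleanup rules of Lemma 3.
3. While the fractionality $f$ is at least $2/\epsilon$, take a descent step from Lemma 6 and apply the cleanup rules.
4. Give each undecided task its remaining option of largest saving.
5. Rescale the shares as in Theorem 2.

### A. Share Discretization and LP Formulation

An *option* $e$ of a task is a route with *nominal shares* $c^0_{er}\le\alpha$ satisfying (1). Let $E_e$ be its saving. Local execution is the *empty option*, with no resources and zero saving. A *fractional assignment* $x\ge0$ has total mass $1$ on the options of each task.

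**Lemma 1.** *For $\eta\in(0,1]$, in time polynomial in the input size and $1/\eta$, one can find a fractional assignment with*

$$\sum_eE_ex_e\ge OPT_\alpha,\qquad\sum_ec^0_{er}x_e\le1+5\eta\quad\text{for all }r.$$

*If a feasible $\alpha$-bounded schedule admits all tasks, one can instead satisfy the load bounds without using empty options.*

*Proof.* Restrict shares to the grid $\alpha(1+\eta)^{-t}$, stopping at the first value at most $\eta/I$. Rounding a feasible schedule up to this grid preserves deadlines, does not reduce its saving, and gives loads at most $1+2\eta$.

Consider the LP over grid options with capacities $1+2\eta$. Its dual minimizes $\sum_i z_i+(1+2\eta)\sum_rp_r$, subject to $p\ge0$ and

$$z_i+\sum_rp_rc^0_{er}\ge E_e\qquad\text{for each option }e\text{ of task }i.$$

To separate, enumerate the AP, power, AP share and server, which fix $E_e$. In listed form, enumerate the route and AP share instead. Replace each remaining resource by parallel arcs, one per grid share, with cost $p_rc$ and the corresponding delay. The restricted shortest path algorithm of [18] finds a path that meets the deadline exactly and has cost within $1+\eta$ of the minimum. Hence we either find a violated constraint or certify that $(z,(1+\eta)p)$ is dual feasible.

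Run the ellipsoid method [19] with the extra constraint

$$\sum_iz_i+(1+\eta)(1+2\eta)\sum_rp_r\le V.$$

If $V$ is below the LP optimum, no point is accepted, and polynomially many options certify infeasibility. By duality, the LP on these options with capacities $(1+\eta)(1+2\eta)\le1+5\eta$ has value above $V$. Binary search on $V$ completes the proof, since all these LP values have polynomial encoding length. For the last assertion, omit the empty options. ∎

We divide each nonempty option into two *legs*: its AP, and the rest of its route. If neither leg takes longer than under the nominal shares, the deadline is met and the saving is at least $E_e$. We divide the works in each leg by its nominal time, and then measure both shares and works in units of $\alpha$. This gives the following abstract problem with $k=2$.

A *rounding instance* has $n$ options and $m$ resources. Each option $e$ belongs to one task, has a value $E_e$, and has at most $k$ legs. The legs of an option are disjoint sets of resources, with works $w_{er}>0$. Shares $c$ *meet* a leg $g$ of $e$ if

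$$\tau_g:=\sum_{r\in g}w_{er}/c_{er}\le1.$$

We are given a fractional assignment $x^0$ and nominal shares $c^0_{er}\in(0,1]$ that meet all legs. Write $L_r=\sum_ex^0_ec^0_{er}$.

### B. Reserves and the Potential

Put $q=\lceil n\ln(5kn)\rceil$ and $\omega=1/(2qm)$. Multiply all works and nominal shares by $1-\epsilon$. Then raise each share to at least $\omega$ and each work to at least $\omega^2$. The time of each pair $(e,r)$ grows by at most $\omega$. Hence the nominal shares are now at most $1-\epsilon$, leg times are at most $1+1/(2q)$, and fractional loads are at most $(1-\epsilon)L_r+1$.

The algorithm maintains a fractional assignment $x$. Each pair $(e,r)$ is either *closed*, with a permanent share, or *open*, with a weight $u_{er}>0$. Each resource has an uncommitted capacity $C_r>0$ and an integer counter $N_r\ge N_0:=\lceil15k/\epsilon^3\rceil$. Define

$$
\begin{aligned}
&B(N)=N_0+(1+6\epsilon)\sum_{j=N_0}^{N-1}\frac1j, &&\rho_r=\frac{1+6\epsilon}{N_r},\\
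&Y_r(x)=x+\rho_rx(1-x), &&\Psi(u)=\Big(\frac{\max\{0,u-1+\epsilon\}}{\epsilon}\Big)^3,\\
&T(z)=\Big(\frac{\epsilon+z}{1+\epsilon}\Big)^{1+\epsilon}.
\end{aligned}
$$

The function $T$ is increasing and convex, with $T(1)=T'(1)=1$. It satisfies $T(z)\ge\max\{z,\epsilon/2\}$ for $z\ge0$.

The demand and congestion of resource $r$, and the share of an open pair, are

$$U_r=B(N_r)+\sum_{e:(e,r)\text{ open}}\big(Y_r(x_e)u_{er}+\Psi(u_{er})\big),\qquad z_r=\frac{U_r}{C_r},\qquad c_{er}=\frac{u_{er}}{T(z_r)}. \tag{4}$$

The concave part of $Y_r$ pays for fluctuations in $x$. This premium must grow as the undecided demand falls, and $B$ finances the growth. The term $\Psi$ charges a large weight enough that its share can be fixed permanently. The function $T$ keeps shares bounded.

The potential is

$$\Phi=\sum_g\varphi(\tau_g)+\sum_ex_e(1-x_e),\qquad\varphi(\tau)=\tau+e^{q(\tau-1)},$$

where the sums cover the options that have not been deleted. Initially $x=x^0$, all pairs are open, and $u$ equals the modified nominal shares. We set $N_r=N_0+\lceil L_r\rceil$ and $C_r=U_r$.

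**Lemma 2.** *Initially $\Phi\le5kn$ and $C_r\le(1-\epsilon)L_r+(1+6\epsilon)\ln(1+L_r)+N_0+4$.*

*Proof.* We have $z_r=1$ and $c=u$, so each leg contributes less than $4$ to $\Phi$. All $\Psi$ terms vanish. Moreover,

$$\sum_ex_eu_{er}\le(1-\epsilon)L_r+1\le N_r,$$

so the concave terms contribute at most $1+6\epsilon$ to $U_r$. Finally, $B(N_r)\le N_0+(1+6\epsilon)(1+\ln(1+L_r))$. ∎

There are three *cleanup rules*.

- **Delete.** If $x_e=0$, remove $e$.
- **Close.** If an open pair has $Y_r(x_e)u_{er}+\Psi(u_{er})\ge u_{er}$, fix its current share and subtract that share from $C_r$.
- **Decrement.** If $U_r<N_r$, decrease $N_r$ by one.

A state is *clean* if no rule applies.

**Lemma 3.** *The rules preserve $C_r>0$ and $N_r\ge N_0$, and they do not increase $\Phi$. In a clean state, $U_r\ge N_r$, and every open pair has $0<x_e<1$ and $u_{er}<1$.*

*Proof.* It suffices to show that no congestion $z_r$ increases. Deletion only removes nonnegative terms.

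Closing a pair of weight $u$ gives a new demand $U'$ with $0<U'\le U_r-u$. Its share is at most $u/z_r$. The new capacity is therefore at least $(U_r-u)/z_r\ge U'/z_r>0$.

A decrement from $N$ requires $N>U_r\ge N_0$. It reduces $B$ by $(1+6\epsilon)/(N-1)$. It increases the other terms by

$$\frac{1+6\epsilon}{N(N-1)}\sum_ex_e(1-x_e)u_{er}\le\frac{(1+6\epsilon)U_r}{N(N-1)}<\frac{1+6\epsilon}{N-1}.$$

For the last assertion, note that $Y_r(1)=1$ and that $\Psi(u)\ge u$ for $u\ge1$. ∎

### C. A Direction of Negative Curvature

Fix a clean state. Call an option *live* if $0<x_e<1$. Let $n_i$ count the live options of task $i$, and define the *fractionality*

$$f=\sum_{i:n_i>0}(n_i-1).$$

No task has exactly one live option, so there are at most $2f$ live options. In this subsection, sums over pairs include only open pairs, and resources and legs without open pairs are omitted.

Consider the perturbation $x_e+s\nu_e$ of the live options and $u_{er}(1+s\xi_{er})$ of the weights. Call $\nu$ *admissible* if it sums to zero within each task and $\sum_eE_e\nu_e=0$.

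For an open pair in leg $g$, write $u=u_{er}$ and define

$$
\begin{aligned}
&t_{er}=w_{er}/c_{er}, &&\mu_{er}=\varphi'(\tau_g)t_{er},\\
&\kappa_{er}=Y_r'(x_e)u, &&\ell_{er}=Y_r(x_e)u+u\Psi'(u),\\
&J_{er}=\ell_{er}+\tfrac12u^2\Psi''(u).
\end{aligned}
$$

For each resource define

$$D_r=\frac{C_rT(z_r)}{T'(z_r)}=\frac{\epsilon C_r+U_r}{1+\epsilon},\qquad p_r=\frac1{D_r}\sum_e\mu_{er}.$$

All these quantities are positive. The first-order relative change $\zeta_r$ of $T(z_r)$ is determined by

$$D_r\zeta_r=\sum_e(\kappa_{er}\nu_e+\ell_{er}\xi_{er}). \tag{5}$$

Put $y_r=\sqrt{p_rD_r}\,\zeta_r$ and $\epsilon'=\epsilon/(1+\epsilon)$.

**Lemma 4.** *The derivative of $\Phi$ in the coordinate $\xi_{er}$ is $G_{er}=p_r\ell_{er}-\mu_{er}$. The coefficient of $s^2$ in $\Phi$ is $Q+R$, where*

$$Q=-\Big(1-\frac{\epsilon'}2\Big)|y|^2-|\nu|^2+\sum_{e,r}p_r\Big[J_{er}\xi_{er}^2+\kappa_{er}\nu_e(\xi_{er}+\zeta_r)-\rho_ru_{er}\nu_e^2\Big], \tag{6}$$

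$$R=\sum_g\frac{\varphi''(\tau_g)}2\Big(\sum_{r\in g}t_{er}(\zeta_r-\xi_{er})\Big)^2-\sum_{e,r}G_{er}(\xi_{er}^2-\xi_{er}\zeta_r). \tag{7}$$

*Proof.* The coefficient of $s$ in $U_r$ is the right side of (5). The coefficient of $s^2$ is

$$W_r=\sum_e\Big[-\rho_ru_{er}\nu_e^2+\kappa_{er}\nu_e\xi_{er}+\tfrac12u_{er}^2\Psi''(u_{er})\xi_{er}^2\Big].$$

Since $TT''/(T')^2=\epsilon'$, the time $t_{er}=w_{er}T(z_r)/u_{er}$ is multiplied by

$$1+s(\zeta_r-\xi_{er})+s^2\Big(\xi_{er}^2-\xi_{er}\zeta_r+\frac{W_r}{D_r}+\frac{\epsilon'}2\zeta_r^2\Big)+O(s^3).$$

The linear term gives the formula for $G$. The coefficient of $s^2$ in $\Phi$ is the first sum in (7) plus

$$\sum_{e,r}\mu_{er}(\xi_{er}^2-\xi_{er}\zeta_r)+\sum_rp_rW_r+\frac{\epsilon'}2|y|^2-|\nu|^2.$$

Substitute $\mu_{er}=p_r\ell_{er}-G_{er}$. By (5),

$$\sum_{e,r}p_r\ell_{er}\xi_{er}\zeta_r=|y|^2-\sum_{e,r}p_r\kappa_{er}\nu_e\zeta_r,$$

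which gives (6) and (7). ∎

The next lemma is the core of the analysis. It bounds the harmful part of $Q$ by a matrix of small trace, and then avoids the large eigenvalues of that matrix by counting dimensions.

**Lemma 5.** *If $f\ge2/\epsilon$, there is a nonzero $(\nu,\xi)$ with $\nu$ admissible such that*

$$\sum_{r\in g}p_r\ell_{er}(\zeta_r-\xi_{er})=0\quad\text{for every leg }g, \tag{8}$$

$$Q\le-\tfrac12|\nu|^2-\tfrac\epsilon2|y|^2. \tag{9}$$

*Proof.* We first record two bounds. Cleanliness gives $u_{er}<1$ and $D_r\ge N_r/(1+\epsilon)$. It follows that $J_{er}\le1+3/\epsilon+3/\epsilon^2\le4/\epsilon^2$ and $\kappa_{er}\le(1+\rho_r)u_{er}$. Also $\rho_r\le2/N_0$. Hence

$$\frac{J_{er}}{D_r}\le\sigma:=\frac{\epsilon}{3k},\qquad
\frac{\kappa_{er}^2}{D_r\rho_ru_{er}}\le\frac{(1+\rho_r)^2(1+\epsilon)}{1+6\epsilon}\le\frac{1+2\epsilon}{1+6\epsilon}\le1-3\epsilon. \tag{10}$$

*Step 1: choose $\xi$.* For now, treat $\nu$ and $y$ as independent variables. We impose (5) in Step 4.

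For a leg $g$ of option $e$, define vectors supported on its open pairs by

$$(F_g)_r=\frac{\kappa_{er}}2\sqrt{\frac{p_r}{J_{er}}},\qquad(Z_g)_r=\sqrt{p_rJ_{er}}\,\zeta_r,\qquad(X_g)_r=\sqrt{p_rJ_{er}}\,\xi_{er}.$$

Let $\mathbf n_g$ be the unit vector proportional to $(\ell_{er}\sqrt{p_r/J_{er}})_r$, and put $F_g^\perp=F_g-\langle\mathbf n_g,F_g\rangle\mathbf n_g$. Define $\xi$ as a linear function of $(\nu,y)$ by

$$X_g=\langle\mathbf n_g,Z_g\rangle\mathbf n_g-\nu_eF_g^\perp. \tag{11}$$

Then $\langle\mathbf n_g,X_g\rangle=\langle\mathbf n_g,Z_g\rangle$, which is (8). The first two terms in the bracket of (6), summed over $g$ with weights $p_r$, equal

$$|X_g|^2+2\nu_e\langle F_g,X_g+Z_g\rangle=\langle\mathbf n_g,Z_g\rangle^2+2\nu_e\langle2F_g-F_g^\perp,Z_g\rangle-\nu_e^2|F_g^\perp|^2.$$

Let $S_e$ be the diagonal matrix with entries $\sqrt{J_{er}/D_r}$ on the open pairs of $e$, and zero elsewhere. Then $Z_g$ is the restriction of $S_ey$ to $g$. Put

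$$a_g=S_e\mathbf n_g,\qquad v_e=\sum_{g\text{ of }e}S_e(2F_g-F_g^\perp),\qquad\beta_e=\frac12+\sum_rp_r\rho_ru_{er}+\sum_{g\text{ of }e}|F_g^\perp|^2.$$

Since $\epsilon'\le\epsilon$, we obtain

$$Q\le-\Big(1-\frac\epsilon2\Big)|y|^2-\frac12|\nu|^2+\sum_g\langle a_g,y\rangle^2+\sum_e\big(2\nu_e\langle v_e,y\rangle-\beta_e\nu_e^2\big). \tag{12}$$

*Step 2: bound the vectors.* By (10), $|a_g|^2\le\sigma$. The legs of an option are disjoint, so (10) also gives

$$\Big|\sum_{g\text{ of }e}2S_eF_g\Big|^2=\sum_r\frac{p_r\kappa_{er}^2}{D_r}\le(1-3\epsilon)\sum_rp_r\rho_ru_{er}$$

and

$$\Big|\sum_{g\text{ of }e}S_eF_g^\perp\Big|^2\le\sigma\sum_{g\text{ of }e}|F_g^\perp|^2.$$

The triangle and Cauchy–Schwarz inequalities yield

$$|v_e|^2\le(1-3\epsilon+\sigma)\beta_e. \tag{13}$$

Moreover, $v_e$ is entrywise nonnegative, because $2F_g-F_g^\perp=F_g+\langle\mathbf n_g,F_g\rangle\mathbf n_g$.

*Step 3: use the task constraints.* For each task $i$ with live options, let $\pi_e$ be the probability vector on these options that is proportional to $1/\beta_e$. Put $\bar v_i=\sum_e\pi_ev_e$. If $\nu$ sums to zero on this task, then

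$$\sum_{e\text{ of }i}\big(2\nu_e\langle v_e,y\rangle-\beta_e\nu_e^2\big)\le\sum_{e\text{ of }i}\frac{\langle v_e-\bar v_i,y\rangle^2}{\beta_e}.$$

Nonnegativity gives $|\bar v_i|^2\ge\sum_e\pi_e^2|v_e|^2$. Therefore, by (13),

$$
\sum_{e\text{ of }i}\frac{|v_e-\bar v_i|^2}{\beta_e}
=\sum_{e\text{ of }i}\frac{|v_e|^2-|\bar v_i|^2}{\beta_e}
\le\sum_{e\text{ of }i}(1-\pi_e)\frac{|v_e|^2}{\beta_e}
\le(1-3\epsilon+\sigma)(n_i-1).
$$

Thus the last two sums in (12) total at most $y^{\mathsf T}My$, where

$$M=\sum_ga_ga_g^{\mathsf T}+\sum_i\sum_{e\text{ of }i}\frac{(v_e-\bar v_i)(v_e-\bar v_i)^{\mathsf T}}{\beta_e}\succeq0.$$

There are at most $2kf$ legs in the first sum. Hence

$$\operatorname{tr}M\le\big(1-3\epsilon+(2k+1)\sigma\big)f\le(1-2\epsilon)f.$$

*Step 4: count dimensions.* The number of eigenvalues of $M$ above $1-\epsilon$ is at most

$$\frac{1-2\epsilon}{1-\epsilon}f\le(1-\epsilon)f\le f-2.$$

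Let $m'$ be the number of resources with open pairs. The pairs $(\nu,y)$ in which $\nu$ sums to zero on each task form a space of dimension $f+m'$. Impose the $m'$ equations (5), with $\xi$ given by (11), and the equation $\sum_eE_e\nu_e=0$. Also require $y$ to be orthogonal to the eigenvectors just counted.

These are at most $f+m'-1$ homogeneous equations, so they have a nonzero solution. It satisfies $y^{\mathsf T}My\le(1-\epsilon)|y|^2$, and (12) gives (9). Finally, $(\nu,\xi)\ne0$, since otherwise (5) would force $y=0$. ∎

### D. Progress and Approximation Guarantee

Call a quantity *bounded* if its absolute value is at most a fixed polynomial in $n,m,k,1/\epsilon$. Call a positive quantity *moderate* if both it and its reciprocal are bounded.

**Lemma 6.** *Consider a clean state reached by the algorithm, with $\Phi\le5kn$ and $f\ge2/\epsilon$. In polynomial time one can find a step that preserves the task constraints and $\sum_eE_ex_e$, keeps the open weights in $(0,2)$, and does not increase $\Phi$. The step either decreases $\Phi$ by a moderate amount or makes a live option integral.*

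*Proof.* The bound on $\Phi$ gives

$$\tau_g\le1+\frac{\ln(5kn)}q\le1+\frac1n. \tag{14}$$

For an open pair, $t_{er}=w_{er}T(z_r)/u_{er}\le2$. We also know that $w_{er}\ge\omega^2$, $u_{er}<1$ and $T(z_r)\ge\max\{z_r,\epsilon/2\}$. Thus $u_{er}$, $t_{er}$ and $T(z_r)$ are moderate, and $z_r$ is bounded.

Next, $1\le U_r\le B(N_r)+2n$, and $C_r$ never exceeds its bounded initial value. So $U_r,C_r,z_r,D_r$ are moderate. We have $\varphi'\ge1$, and the first three derivatives of $\varphi$ are bounded at each $\tau_g$. Hence $\mu_{er}$ and $p_r$ are moderate. These estimates also show that, in the coordinates $(\nu,\xi)$, the gradient and Hessian of $\Phi$ have bounded Lipschitz constants on a ball of moderate radius.

Choose a sufficiently small moderate threshold $\gamma$. If some $|G_{er}|\ge\gamma$, a short gradient step in $\xi_{er}$ gives a moderate decrease.

Otherwise $p_rJ_{er}\ge p_r\ell_{er}\ge\mu_{er}/2$ for every open pair. Take the direction from Lemma 5. By (11), $|\xi|$ is at most a bounded multiple of $|\nu|+|y|$. After normalizing $|(\nu,\xi)|=1$, inequality (9) shows that $-Q$ is at least a moderate amount, independent of $\gamma$. By (5), $\zeta$ is bounded. By (8),

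$$\sum_{r\in g}t_{er}(\zeta_r-\xi_{er})=-\frac1{\varphi'(\tau_g)}\sum_{r\in g}G_{er}(\zeta_r-\xi_{er}).$$

Thus $|R|$ is at most $\gamma$ times a bounded quantity. For our choice of $\gamma$, it is at most $|Q|/2$.

Consequently, the Hessian restricted to directions with admissible $\nu$ has a negative eigenvalue of at least moderate magnitude. Compute a corresponding eigenvector and orient it so that the first derivative is nonpositive. Follow it for a sufficiently small moderate length, stopping earlier if an option reaches $0$ or $1$. Taylor's theorem gives the claim. ∎

**Theorem 2.** *For every rounding instance and $\epsilon\in(0,1/20]$, one can select one option per task and assign shares, in deterministic time polynomial in the input size and $1/\epsilon$, such that:*

1. *all selected legs are met, and the total value is at least $\sum_eE_ex_e^0$;*
2. *every share is at most $9/\epsilon$;*
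3. *every resource $r$ has load at most $L_r+(1+8\epsilon)\ln(1+L_r)+O(k/\epsilon^3)$.*

*Proof.* Alternate cleanup and descent until $f<2/\epsilon$. Each cleanup removes an option, closes a pair or decreases a counter, so there are polynomially many cleanups. Integral options never become live again, and $0\le\Phi\le5kn$. By Lemma 6, there are polynomially many descent steps.

At termination, at most $2/\epsilon$ tasks are undecided. Give each its live option of largest value, and keep the current shares. This does not decrease the total value.

Every share is at most $2/T(0)\le4/\epsilon$. The shares closed on $r$ sum to at most the initial $C_r$. The final selection adds at most $8/\epsilon^2$. All legs satisfy (14).

Now multiply every share by $(1+1/n)/(1-\epsilon)$. The modified works were at least $1-\epsilon$ times the original ones, so all original legs are met. Shares are at most $9/\epsilon$. The load bound follows from Lemma 2, the inequality $(1+6\epsilon)/(1-\epsilon)\le1+8\epsilon$, and $L_r\le n$. ∎

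**Theorem 3.** *There is an absolute constant $C$ with the following property. For $\alpha\in(0,1]$ and $\epsilon\in(0,1/20]$, put*

$$\Delta=(1+8\epsilon)\,\alpha\ln(1/\alpha)+C\alpha/\epsilon^3.$$

*For $\mathsf{MTRP}$ in either form, $\mathtt{ESR}$ achieves each of the following.*

1. *For any $b\in[0,1]$, it finds a schedule with saving at least $(1-b)OPT_\alpha$ and maximum load at most $1-b+\Delta$.*
2. *If a feasible $\alpha$-bounded schedule admits all tasks, it admits all tasks with maximum load at most $1+\Delta$.*

*Its shares are at most $\alpha$ on APs and at most $9\alpha/\epsilon$ elsewhere.*

*Proof.* Apply Lemma 1 with $\eta=\alpha$. For the first claim, scale the nonempty options by $1-b$ and move the remaining mass to the empty options. For the second, use the last assertion of Lemma 1 and put $b=0$.

In units of $\alpha$, we have $L_r\le(1-b)(1+5\alpha)/\alpha$, so $\ln(1+L_r)\le\ln(1/\alpha)+2$. Apply Theorem 2 with $k=2$ and multiply the shares by $\alpha$. Both legs of each selected option are met, which preserves its deadline and saving. An AP leg contains a single resource, so its share can be reduced to the nominal value. ∎

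For small $\alpha$, take $\epsilon=(\ln(1/\alpha))^{-1/4}$. Then

$$\Delta=\alpha\ln(1/\alpha)+O\big(\alpha\ln^{3/4}(1/\alpha)\big),$$

and shares are $O(\alpha\ln^{1/4}(1/\alpha))$. Setting $b=\Delta$ gives a feasible schedule, and setting $b=0$ gives the full optimal saving. Theorem 1 shows that the leading term is optimal at these two endpoints and everywhere between them.

**Time Complexity.** $\mathtt{ESR}$ is deterministic and runs in time polynomial in the input size, $1/\alpha$ and $1/\epsilon$. We have described it in exact arithmetic, but polynomially many bits suffice. Directions can be rounded to rational vectors within the admissible subspace, so the linear constraints remain exact. The other rounding errors are absorbed by the inverse-polynomial margins in Lemma 6 and a negligible increase in the final scaling.

**Discussion.** The first part of Theorem 3 gives a useful feasible schedule only when $\Delta<1$. For larger $\alpha$, a standard alteration argument still gives a guarantee independent of the network.

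**Proposition 2.** *For every $\alpha<1$, a randomized polynomial-time algorithm finds a feasible schedule with expected saving at least $\frac{1-\alpha}9OPT_\alpha$, if its shares are unrestricted.*

*Proof.* Use Lemma 1 with $\eta=1/40$, and discard options of negative saving. Independently for each task, pick option $e$ with probability $\frac29(1-\alpha)x_e$, and otherwise pick nothing. Let $\Lambda_r$ be the sum of the picked nominal shares on $r$. Give each picked option the shares $c^0_{er}/\Lambda_r$, which are feasible.

Condition on picking $e$. Its own contribution to each $\Lambda_r$ is at most $\alpha$, and other tasks contribute at most $(1-\alpha)/4$ in expectation. The normalized time of a leg is a convex combination of the $\Lambda_r$. By Markov's inequality, each leg fails with probability at most $1/4$. Drop every option with a failed leg. Each picked option survives with probability at least $1/2$. ∎

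If each resource of a route is made a separate leg, the shares from Theorem 2 can all be reduced to their nominal values. For the two-resource problem of [1], this respects both the cap $\alpha$ and the discrete allocation units, so $1/2$ is not a barrier for small $\alpha$. In that special case, classical iterated rounding [8] already has error $O(\alpha)$. The factor $\ln(1/\alpha)$ is therefore the cost of allowing routes of unbounded length.

## V. Conclusion

This paper determined the leading term of the polynomial-time loss for deadline-constrained offloading over a contended backhaul. Against schedules with shares at most $\alpha$, and with divisible shares that may exceed $\alpha$, the optimal loss over both input forms is $(1+o(1))\alpha\ln(1/\alpha)$ unless P = NP. It may be paid in energy or in capacity, and it does not depend on the size of the network.

Three questions remain. The first is whether the second-order term can be reduced to $O(\alpha)$. The second is whether the lower bound holds in network form. The third is the best constant factor of capacity that suffices to admit all tasks when $\alpha=1$.
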